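\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\law{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\past{\mathcal{P}}
\def\dbar{\bar d}
\def\ma{\mathsf{a}}
\def\mb{\mathsf{b}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\DTC}{DTC}

\begin{document}
\title{Exponential decay is the exact threshold for $\theta$-weak dependence\\
or strong mixing to force a Bernoulli shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
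A stationary process is a Bernoulli shift if it is a time-invariant, possibly
non causal, function of an i.i.d.\ sequence. We prove that a stationary process
is a Bernoulli shift as soon as its $\theta$-weak dependence coefficients, or its
strong mixing coefficients, are exponentially small along a subsequence.
Conversely, for every subexponential rate we construct a finite-valued stationary
process which is not a Bernoulli shift, although its $\theta$, $\alpha$ and
$\rho$ coefficients obey this rate. This answers in the negative Ornstein's
question whether strong mixing implies the Bernoulli property. A countably valued
version remains a counterexample after subsampling with any fixed step. For the
non causal coefficients $\lambda_r$, subexponential rates are again insufficient
and the rate $\exp(-r(\log^* r)^{1+\gamma})$, $\gamma>0$, is sufficient, where
$\log^*$ is the iterated logarithm. The purely exponential case is left open for
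$\lambda_r$.
\end{abstract}

\section{Introduction}
This paper deals with the scope of the weak dependence conditions of Doukhan and
Louhichi (1999). There are two common ways to prove a central limit theorem
(C.L.T.) for a time series. The first one starts from a representation
\begin{equation}\label{shift}
X_t=F\big((\xi_{t-s})_{s\in\Z}\big),\qquad t\in\Z,
\end{equation}
with i.i.d.\ innovations $(\xi_t)$, and measures the effect of resampling some of
them (see Wu, 2005). A process with the distribution of (\ref{shift}), for some
measurable $F$, is called a \emph{Bernoulli shift}. The second way uses only
covariances between functions of the past and of the future.

Bardet, Doukhan, Lang and Ragache (2008) follow the second way. From a dependent
Lindeberg lemma they derive C.L.T.s for subsample means and kernel density
estimators, and they argue for weak dependence by a long list of models. Yet the
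linear, ARCH($\infty$), bilinear, Volterra and infinite memory models of their
list are all of the form (\ref{shift}), and so are Gaussian processes with
summable covariances. They also introduce the coefficients $\theta_r$ as those
suited to causal functions of independent variables. This leads to a question.

\begin{center}
At which rate does weak dependence force a process to be a Bernoulli shift?
\end{center}

For strong mixing, it was not known whether any rate is needed. Bradley (2005)
lists as open, and attributes to Ornstein, the question whether every strongly
mixing finite-valued stationary process is isomorphic to an i.i.d.\ process. The
answer is positive under absolute regularity (Friedman and Ornstein, 1970). It is
negative if only a trivial tail $\sigma$-field is assumed (Ornstein, 1973;
Kalikow, 1982). See Heinrichs (2026) for a recent comparison of mixing with
conditions based on a causal representation.

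The closest results involving rates concern smooth dynamics. Dolgopyat,
Kanigowski and Rodriguez Hertz (2024) prove that a $C^{1+\alpha}$ diffeomorphism
of a compact manifold which preserves a smooth measure and mixes regular
observables exponentially fast is Bernoulli. Dolgopyat, Dong, Kanigowski and
N\'andori (2022) construct non-Bernoulli smooth systems which satisfy the C.L.T.\
and mix at polynomial rates. Both works use the geometry of the phase space, and
their rates concern regular observables, not all functions of the past and of the
future. We know of no earlier strongly mixing process which is not a Bernoulli
shift.

\medskip
We prove the following. Let $(b_r)$ be a sequence in $(0,1]$ tending to $0$. Then
all stationary processes with $\theta_r\le b_r$ are Bernoulli shifts if and only
if
\begin{equation}\label{crit}
\liminf_{r\to\infty}\ \frac1r\log b_r<0 .
\end{equation}
The same criterion holds for the strong mixing coefficients $\alpha_r$ and for the
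maximal correlations $\rho_r$. In particular Ornstein's question has a negative
answer, even under $\rho$-mixing. It also follows that the covariance approach
reaches processes which have no innovations at all, and does so at rates faster
than the rate $e^{-c\sqrt r}$ quoted by Bardet {\it et al.} (2008) for GARCH
models.

The sufficiency of (\ref{crit}) comes from a lemma which turns a covariance bound
into a coupling. It relies on an idea of Austin (2018): the distribution of a long
block is a mixture of concentrated distributions, and the label of the component
carries little information. Exponential decay is what makes this label nearly
independent of the past.

The counterexample is a tower of random walks on finite groups. Each walk moves
more rarely than the one below, and feeds its output into the increments of that
one. Since the groups are expanders, the past and the future are almost
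uncorrelated at every level. Since the groups have no short relations, a change in
one input changes the walk for a long time. A small amount of information at a
high level therefore controls most of the observations, and this cannot happen
under (\ref{shift}).

\medskip
Section \ref{method} states the transportation lemmata. Section \ref{weak} recalls
the dependence coefficients. The main results and their consequences are in
Section \ref{appli}, and Section \ref{proofs} contains the proofs.

\section{Transportation method}\label{method}
Let $\cA$ be a finite set. On $\cA^n$ we use the distance
$d_n(x,y)=n^{-1}\#\{i:x_i\ne y_i\}$. For two distributions on $\cA^n$,
$\dbar(\mu,\nu)$ is the minimum of $\E\,d_n(V,V')$ over their couplings $(V,V')$.
We write $\law$ for a distribution, $H$ for Shannon entropy, $I$ for mutual
information and $D$ for Kullback divergence, with natural logarithms. Set
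$$
\alpha(Z,V)=\sup_{E\in\sigma(Z),\,E'\in\sigma(V)}\big|\P(E\cap E')-\P(E)\P(E')\big| .
$$
We use the inequality of Marton (1986).

\medskip\noindent
{\bf (M)} If $\nu$ is a product of $N$ distributions, any distribution $\nu'$ can
be coupled with $\nu$ so that the expected number of differing coordinates is at
most $\sqrt{N\,D(\nu'\|\nu)/2}$.

\medskip
The first two lemmata are essentially known (see Marton and Shields, 1994, and
Shields, 1996). We prove them in the form that we need.

\begin{lemma}[Transportation near independence]\label{lemprod}
Let $V$ take values in $\cA^n$. Assume that $\dbar(\law(V),\nu)\le\varepsilon$,
where $\nu$ is the distribution of $N$ independent blocks of equal length. Then,
for every random element $Z$,
$$
\E\,\dbar\big(\law(V|Z),\law(V)\big)\le 2\varepsilon+\sqrt{I(V;Z)/(2N)} .
$$
\end{lemma}

\begin{lemma}[Transportation for Bernoulli shifts]\label{lembern}
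Let $U$ be a finite-valued Bernoulli shift and $\varepsilon>0$. There exist
$\beta>0$ and $n_0$ with the following property. If $n\ge n_0$, and $Z$ is a
finite-valued variable on the same probability space with $H(Z)\le\beta n$, then
an extension of the space carries a copy $U'$ of $U$, independent of $Z$, such that
$$
\E\,\#\{1\le t\le n: U_t\neq U'_t\}\le\varepsilon n .
$$
\end{lemma}

The third lemma assumes no structure. The dependence inside $V=(V_1,\ldots,V_N)$
enters only through its total correlation $\TC(V)=\sum_iH(V_i)-H(V)$.

\begin{lemma}[Dependent transportation lemma]\label{lemdep}
Let $V$ take values in $\cA^N$. For every random element $Z$ and every
$\varepsilon\in(0,1)$,
$$
\E\,\dbar\big(\law(V|Z),\law(V)\big)\le 3\varepsilon+\sqrt{\frac{I(V;Z)}N}
+\alpha(Z,V)\,\exp\Big(\frac{4\TC(V)}{\varepsilon^2}+\frac1\varepsilon\Big).
$$
\end{lemma}

The bound does not involve the size of $\cA$, so each $V_i$ may itself be a long
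block. The first three steps of the proof are a variational form of the argument
of Austin (2018).

For a stationary process $U$ with values in $\cA$, write
$U_s^t=(U_s,\ldots,U_t)$ and $\past=\sigma(U_t,\,t\le0)$. The process is
\emph{very weak Bernoulli} if
$\inf_n\E\,\dbar\big(\law(U_1^n|\past),\law(U_1^n)\big)=0$. We use two theorems of
Ornstein (1974).

\medskip\noindent
{\bf (O1)} A finite-valued very weak Bernoulli process is isomorphic to an i.i.d.\
process.

\smallskip\noindent
{\bf (O2)} If a stationary process is generated by an increasing sequence of
factors, each isomorphic to an i.i.d.\ process, then it is isomorphic to an
i.i.d.\ process, possibly of infinite entropy.

\medskip\noindent
A process isomorphic to an i.i.d.\ process is in particular of the form
(\ref{shift}).

\begin{theorem}[a Bernoulli criterion]\label{theocrit}
Let $U$ be a finite-valued stationary process. Assume that there exist $C,c>0$
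such that, for infinitely many $r$,
\begin{equation}\label{hyp}
\alpha\big(\past,U_r^{r+n-1}\big)\le C\,n\,e^{-cr}\qquad\mbox{for all }n\ge1 .
\end{equation}
Then $U$ is very weak Bernoulli.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{theocrit}]
Let $H_n=H(U_1^n)$ and $h=\lim H_n/n$. Recall that $H_n\ge H(U_1^n|\past)=nh$. Fix
$\varepsilon\in(0,1)$, and then $\ell$ such that
$H_\ell-\ell h\le c\,\varepsilon^3\ell/8$. For large $r$ satisfying (\ref{hyp}),
set $N=\lfloor r/(\varepsilon\ell)\rfloor$ and $n=N\ell$. Regard
$V=U_r^{r+n-1}$ as $N$ blocks of length $\ell$. Then
$$
\frac{4\TC(V)}{\varepsilon^2}\le\frac{4N(H_\ell-\ell h)}{\varepsilon^2}\le\frac{cr}2,
\qquad I(V;\past)\le H_n-nh=o(N).
$$
By Lemma \ref{lemdep}, $\E\,\dbar(\law(V|\past),\law(V))\le3\varepsilon+o(1)$ as
$r\to\infty$ along the subsequence. This holds for the distance between blocks,
hence also for the smaller distance between letters. The letters $U_1^{r-1}$ form
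a proportion at most $\varepsilon+o(1)$ of $U_1^{r+n-1}$. So the infimum in the
definition of the very weak Bernoulli property is at most $4\varepsilon$.
\end{proof}

\section{Weakly dependent processes}\label{weak}
From now on $X=(X_t)_{t\in\Z}$ is strictly stationary with values in $\R^d$.
Lipschitz constants on $(\R^d)^u$ refer to the distance $\sum_i\|x_i-y_i\|$. We
keep the conventions of Bardet {\it et al.} (2008).

\begin{definition}
Consider all $r\ge1$, all times $s_1\le\cdots\le s_u$ and $t_1\le\cdots\le t_v$
with $t_1\ge s_u+r$, and all Lipschitz functions $f,g$ bounded by $1$. Let
$\Delta=|\cov(f(X_{s_1},\ldots,X_{s_u}),g(X_{t_1},\ldots,X_{t_v}))|$. The process is
\begin{itemize}
\item $\theta$-weakly dependent if $\Delta\le v\Lip g\cdot\theta_r$, with $\theta_r\to0$;
\item $\lambda$-weakly dependent if
$\Delta\le(uv\Lip f\Lip g+u\Lip f+v\Lip g)\,\lambda_r$, with $\lambda_r\to0$.
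\end{itemize}
\end{definition}

The strong mixing coefficient is $\alpha_r=\alpha((X_t)_{t\le0},(X_t)_{t\ge r})$.
The coefficient $\rho_r$ is the supremum of the correlations between square
integrable functions of $(X_t)_{t\le0}$ and of $(X_t)_{t\ge r}$.

\begin{remark}\label{compare}
One always has $\alpha_r\le\rho_r$. If $X$ takes values in $[0,1]$, the oscillation
of $g$ on $[0,1]^v$ is at most $v\Lip g$. One may then take
$\lambda_r=\theta_r=\rho_r$.
\end{remark}

At very slow rates, non-Bernoulli examples are already available for $\lambda_r$.
A Gaussian process whose spectral measure is singular and whose covariances tend
to $0$ is $\lambda$-weakly dependent and has zero entropy. But its covariances are
not square summable, and it is neither $\theta$-weakly dependent nor strongly
mixing.

\section{Applications under weak dependence}\label{appli}
\subsection{Exponential rates}
Define $m_1=2$, $m_{k+1}=2^{m_k}$ and $\log^*r=\min\{k:m_k\ge r\}$.

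\begin{theorem}\label{theopos}
A stationary process $X$ with values in $\R^d$ is isomorphic to an i.i.d.\ process,
and hence is a Bernoulli shift, under any one of the following conditions:
\begin{itemize}
\item[(i)] $\alpha_r\le e^{-cr}$ for some $c>0$ and infinitely many $r$;
\item[(ii)] $X$ is $\theta$-weakly dependent, with $\theta_r\le e^{-cr}$ for some
$c>0$ and infinitely many $r$;
\item[(iii)] $X$ is $\lambda$-weakly dependent, with
$\lambda_r=O\big(\exp(-r(\log^*r)^{1+\gamma})\big)$ for some $\gamma>0$.
\end{itemize}
\end{theorem}

No moment or density is assumed. On the other hand, the theorem does not assert
that $F$ in (\ref{shift}) is causal, and it gives no regularity for $F$.

For a Markov chain, $\rho_{r+s}\le\rho_r\rho_s$. Moreover $\alpha_r$ is unchanged
by a Borel embedding of the state space into $\R$. Thus (i) gives the following
result, which needs no irreducibility.

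\begin{cor}
A stationary Markov chain on a standard Borel space with $\rho_r<1$ for some $r$ is
a Bernoulli shift.
\end{cor}

\subsection{Subexponential rates}
{\bf Assumption S:} $(b_r)_{r\ge1}$ is a sequence in $(0,1]$ with $b_r\to0$ and
$r^{-1}\log b_r\to0$.

\begin{theorem}\label{theoneg}
Under Assumption S, there exists a stationary process $X$, with values in a finite
subset of $[0,1]$, which is not a Bernoulli shift and satisfies $\rho_r\le b_r$ for
all $r\ge1$. Its coefficients $\alpha_r$, $\theta_r$ and $\lambda_r$ are also at
most $b_r$.
\end{theorem}

A sequence in $(0,1]$ tending to $0$ satisfies either (\ref{crit}) or Assumption S.
So Theorems \ref{theopos} and \ref{theoneg} give the exact criterion.

\begin{cor}\label{corexact}
Let $(b_r)$ be a sequence in $(0,1]$ tending to $0$. Every real-valued stationary
process with $\theta_r\le b_r$ for all $r$ is a Bernoulli shift if and only if
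(\ref{crit}) holds. The same is true with $\alpha_r$ or $\rho_r$ in place of
$\theta_r$, and also within the class of finite-valued processes.
\end{cor}

\begin{remark}
For $\lambda_r$ our answer is not complete: we do not know whether
$\lambda_r=O(e^{-cr})$ suffices. Because of the factor $u$ in the definition, such
a rate controls arbitrary events of the past only over a stretch of exponential
length.
\end{remark}

\subsection{Subsampling}
Bardet {\it et al.} (2008) weaken dependence by keeping one observation out of $m$.
No fixed step restores a representation in general.

\begin{prop}\label{propsub}
Under Assumption S, there exists a stationary process $Y$, with values in a
countable subset of $[0,1]$ and with $\rho_r\le b_r$ for all $r\geq1$, such that
for every $m\ge1$ the process $(Y_{mt})_{t\in\Z}$ is not a Bernoulli shift.
\end{prop}

\subsection{Kernel density estimation}
The counterexample can be given bounded densities.

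\begin{cor}\label{corkernel}
Under Assumption S, there exists a bounded zero mean stationary real process with
$\theta_r=O(b_r)$, whose finite-dimensional distributions all have densities
bounded by $1$, and which is not a Bernoulli shift.
\end{cor}

Take for instance $b_r=\exp(-r/\log(r+2))$. This process satisfies the hypotheses
of the kernel C.L.T.\ of Bardet {\it et al.} (2008) for all bandwidths with
$h_n\to0$ and $nh_n\to\infty$. It also satisfies those of their subsampling C.L.T.\
for all steps which are at least $\log^2n$ and are $o(n)$. No theorem which assumes
(\ref{shift}) applies to it.

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Lemma \ref{lemprod}]
Draw $V'\sim\nu$ with $\E\,d_n(V,V')\le\varepsilon$, conditionally independent of
$Z$ given $V$. Then $\E\,\dbar(\law(V|Z),\law(V'|Z))\le\varepsilon$, and
$\E\,D(\law(V'|Z)\|\nu)=I(V';Z)\le I(V;Z)$. By (M) applied to the blocks and Jensen's
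inequality, $\E\,\dbar(\law(V'|Z),\nu)\le\sqrt{I(V;Z)/(2N)}$. The triangle
inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lembern}]
After extending the space, we may assume that $U$ is given by (\ref{shift}). Choose
$R$ and a function of $(\xi_{-R},\ldots,\xi_R)$ which equals $U_0$ with probability
at least $1-\varepsilon/3$. Let $\zeta=(\xi_{1-R},\ldots,\xi_{n+R})$. Then
$\E\,D(\law(\zeta|Z)\|\law(\zeta))\le H(Z)$.

Apply (M) conditionally on $Z$. This gives a copy $\zeta'$ of $\zeta$, independent
of $Z$, which differs from $\zeta$ in at most $\sqrt{(n+2R)H(Z)/2}$ coordinates on
average. Complete $\zeta'$ with fresh variables into an i.i.d.\ sequence, and
define $U'$ by (\ref{shift}). The expected number of disagreements between $U_1^n$
and ${U'}_1^n$ is at most
$$
2\varepsilon n/3+(2R+1)\sqrt{(n+2R)\beta n/2}.
$$
Take $n_0=2R+1$ and $\sqrt\beta=\varepsilon/(6R+3)$.
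\end{proof}

\begin{proof}[Proof of Lemma \ref{lemdep}]
{\it Step 1: discarding a few coordinates.} For $S\subset\{1,\ldots,N\}$, set
$$
\DTC(V_S)=H(V_S)-\sum_{i\in S}H(V_i\,|\,V_{S\setminus\{i\}}).
$$
This is nonnegative by the chain rule. Let $S_p$ contain each index independently
with probability $p$, and let $g(p)=\sum_i\E\,H(V_i|V_{S_p\setminus\{i\}})$, the
expectation being over $S_p$. The function $g$ is nonincreasing, and it is the
derivative of $p\mapsto\E\,H(V_{S_p})$. Hence $\int_0^1(g(0)-g(p))\,dp=\TC(V)$. For
$p=1-\varepsilon$ we obtain
$$
\E\,\DTC(V_{S_p})\le p\,g(0)-p\,g(p)\le\TC(V)/\varepsilon,\qquad
\E\,(N-|S_p|)=\varepsilon N .
$$
If $\TC(V)>0$, divide each relation by its right-hand side and add them. This shows
that some $S$ satisfies
\begin{equation}\label{trim}
N-|S|\le2\varepsilon N,\qquad \DTC(V_S)\le2\TC(V)/\varepsilon .
\end{equation}
If $\TC(V)=0$, the full set does.

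{\it Step 2: an optimal mixture.} For a distribution $\nu$ on $\cA^S$, set
$\Phi(\nu)=\DTC(\nu)-H(\nu)/2$. Among finite mixtures
$\law(V_S)=\sum_wp_w\nu_w$ with $p_w>0$, choose one which minimizes
$\sum_wp_w\Phi(\nu_w)$. It exists because the graph of $\Phi$ has a compact convex
hull. Let $W$ be the label of the component, drawn from $V_S$ with independent
randomness. Comparison with the trivial mixture gives
\begin{equation}\label{info}
I(W;V)=I(W;V_S)\le2\DTC(V_S)\le4\TC(V)/\varepsilon .
\end{equation}

{\it Step 3: each component is concentrated.} Fix $w$, write $\nu=\nu_w$ and let
$\widetilde V\sim\nu$. Given $f\ge0$ and a small $t>0$, let $W'\in\{0,1\}$ equal $1$
with conditional probability $tf(\widetilde V)$. Splitting $\nu$ according to $W'$
lowers the average of $\Phi$ by
$$
\frac12\,I(W';\widetilde V)-\sum_{i\in S}I\big(W';\widetilde V_i\,\big|\,\widetilde V_{S\setminus\{i\}}\big),
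$$
and by optimality this is at most $0$. Write $\Ent f=\nu(f\log f)-\nu(f)\log\nu(f)$,
and let $\Ent_i$ be the same functional for the conditional distribution of
coordinate $i$ given the others. Then
$I(W';\widetilde V)=\Ent(tf)+\Ent(1-tf)=t\Ent f+O(t^2)$, and likewise for the
conditional terms. Letting $t\to0$,
\begin{equation}\label{tensor}
\Ent f\le2\sum_{i\in S}\nu(\Ent_if).
\end{equation}

We now use Herbst's argument. Let $G$ vary by at most $1$ when one coordinate
changes, and let $\psi(s)=\log\nu(e^{s(G-\nu(G))})$. A variable with values in an
interval of length $1$ has variance at most $1/4$ under any tilted distribution.
Therefore $\nu(\Ent_ie^{sG})\le s^2\nu(e^{sG})/8$. By (\ref{tensor}),
$s\psi'(s)-\psi(s)\le Ns^2/4$, and so $\psi(s)\le Ns^2/4$ for $s>0$. For any
distribution $\nu'$, it follows that
$$
\nu'(G)-\nu(G)\le\inf_{s>0}\Big(\frac{D(\nu'\|\nu)}s+\frac{Ns}4\Big)=\sqrt{N\,D(\nu'\|\nu)} .
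$$
By Kantorovich duality, $\nu'$ and $\nu$ have a coupling in which the expected number
of differing coordinates obeys the same bound.

Apply this to $\nu'=\law(V_S|W,Z)$. The mean divergence is
$I(V_S;Z|W)\le I((V,W);Z)=I(V;Z)$. With (\ref{trim}) and Jensen's inequality,
\begin{equation}\label{within}
\E\,\dbar\big(\law(V|W,Z),\law(V|W)\big)\le2\varepsilon+\sqrt{I(V;Z)/N}.
\end{equation}

{\it Step 4: the label is nearly independent of $Z$.} Set
$\varphi_w(V)=\P(W=w|V)/p_w$ and $M=\exp((I(W;V)+1)/\varepsilon)$. Since
$x\log^-x\le1$, we have $\E\log^+\varphi_W(V)\le I(W;V)+1$. Hence
$$
\sum_wp_w\,\E\big(\varphi_w(V)\1_{\{\varphi_w(V)>M\}}\big)=\P(\varphi_W(V)>M)\le\varepsilon .
$$
If $0\le f\le M$, integration over the level sets of $f$ gives
$\E|\E(f(V)|Z)-\E f(V)|\le2M\alpha(Z,V)$. Split each $\varphi_w$ according to whether
it exceeds $M$. We obtain
\begin{equation}\label{label}
\frac12\,\E\sum_w|\P(W=w|Z)-p_w|=\frac12\sum_wp_w\,\E\big|\E(\varphi_w(V)|Z)-1\big|
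\le M\alpha(Z,V)+\varepsilon .
\end{equation}

Finally, compare both $\law(V|Z)$ and $\law(V)$ with
$\sum_w\P(W=w|Z)\,\law(V|W=w)$. The first mean distance is bounded by (\ref{within}),
by convexity of $\dbar$. The second is bounded by (\ref{label}). Use (\ref{info}) to
bound $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theopos}]
At almost every real point, the distribution functions of all the coordinates of
$X_0$ have finite derivatives. A finite set of such thresholds cuts $\R^d$ into
finitely many boxes. Let $U_t\in\cA$ be the box containing $X_t$. The probability
that $X_0$ lies within distance $s$ of another box is at most $Cs$. Increasing sets
of thresholds with a dense union generate $X$. By (O1) and (O2), it suffices to
show that each such $U$ is very weak Bernoulli.

Under (i), this is Theorem \ref{theocrit}.

An event depending on $v$ variables $U_t$ corresponds to a union $E\subset(\R^d)^v$
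of products of boxes. The function $g=(1-\mathrm{dist}(\cdot,E)/s)^+$ satisfies
$\Lip g\le1/s$. Evaluated on the process, it differs from $\1_E$ with probability at
most $Cvs$.

Under (ii), the bound defining $\theta_r$ involves neither $u$ nor $\Lip f$. By
approximation in $L^1$ it extends to indicators of events of $\past$. Hence
$\alpha(\past,U_r^{r+n-1})\le n\theta_r/s+Cns$. Take $s=e^{-cr/2}$ and apply Theorem
\ref{theocrit}.

Under (iii), smooth both events and optimize in $s$. For large $r$ this gives
$$
\alpha\big(U_{1-u}^0,U_r^{r+v-1}\big)\le C\,uv\,\lambda_r^{1/3}.
$$
Set $r_k=\lceil m_kk^{-1-\gamma/2}\rceil$. For large $k$ we have $\log^*r_k=k$, so
$\lambda_{r_k}\le C\exp(-m_kk^{\gamma/2})$. Cut $U_1^{m_{k+1}}$ into blocks of length
$m_k$, and delete the first $r_k$ letters of each block. A shortened block takes at
most $|\cA|^{m_k}$ values. Making it independent of the previous ones therefore
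costs at most $C|\cA|^{m_k}m_{k+1}m_k\lambda_{r_k}^{1/3}$ in total variation. The
total cost over all blocks is at most $C(8|\cA|)^{m_k}\lambda_{r_k}^{1/3}$, which is
less than $2^{-k}$ for large $k$. With $\mu_n=\law(U_1^n)$, we get
$$
\dbar\big(\mu_{m_{k+1}},\mu_{m_k}^{\otimes m_{k+1}/m_k}\big)\le r_k/m_k+2^{-k}.
$$
The right-hand side is summable, and taking tensor powers does not increase $\dbar$.
So, given $\varepsilon>0$, there is $k$ such that $\mu_n$ is within $\varepsilon$ of
$\mu_{m_k}^{\otimes n/m_k}$ for all $n=m_{k'}$, $k'>k$. Since
$I(U_1^n;\past)=H_n-nh=o(n)$, Lemma \ref{lemprod} gives
$\E\,\dbar(\law(U_1^n|\past),\mu_n)\le2\varepsilon+o(1)$ along these $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoneg} and Proposition \ref{propsub}]
Step 1 uses the girth argument of Margulis (1982). Step 3 is a random coding
argument of the kind used for tree codes (Schulman, 1996). Carrying a distance
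through infinitely many scales with summable losses goes back to Ornstein (1973).

\medskip
{\it Step 1: the groups.} The matrices
$\ma=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and
$\mb=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ generate a free
monoid, because the first factor of a product is read off from which row dominates
the other. Our three \emph{letters} are
$$
x_0=\ma\mb,\qquad x_1=\ma\mb\,\ma^2,\qquad x_2=\ma\mb\,\mb^2 .
$$
Reading the factors two by two shows that distinct words in these letters give
distinct matrices. A word of length at most $L$ has entries in $[0,16^L]$. Choose a
prime $q$ with $16^L<q\le2\cdot16^L$, and let $\Gamma(L)=SL_2(\Z/q\Z)$. Then
\begin{equation}\label{girth}
\mbox{distinct words of length at most $L$ are distinct in $\Gamma(L)$,}\qquad
16^{2L}\le|\Gamma(L)|\le e^{12L}.
\end{equation}

Write $R_gf(v)=f(vg)$. The Cayley graphs of $SL_2(\Z/q\Z)$ with respect to
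$\ma^{\pm2},\mb^{\pm2}$, for odd primes $q$, are expanders. This follows from a
theorem of Selberg (1965); see Lubotzky (1994), or Bourgain and Gamburd (2008) for a
more general result. That is, there is an absolute constant $c_0>0$ such that
$$
\|R_{\ma^2}f-f\|_2^2+\|R_{\mb^2}f-f\|_2^2\ge c_0\|f\|_2^2
$$
for every $f$ with zero mean under the uniform distribution. For such $f$ it follows
that $\|(f+R_{\ma^2}f+R_{\mb^2}f)/3\|_2^2\le(1-c_0/9)\|f\|_2^2$. Since $R_{\ma\mb}$
is unitary, there is an absolute constant $\kappa>0$ such that
\begin{equation}\label{gap}
\Big\|\frac13(R_{x_0}+R_{x_1}+R_{x_2})f\Big\|_2\le e^{-\kappa}\|f\|_2
\qquad\mbox{for $f$ with zero mean.}
\end{equation}

{\it Step 2: the parameters.} For $j\ge1$ set $\varepsilon_j=2^{-j-3}$ and
$\delta_j=\varepsilon_j^2\delta_{j-1}/2000$. Choose $\delta_0>0$ and integers
$1=n_1<n_2<\cdots$ such that
\begin{equation}\label{param}
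\delta_j(\tau+n_j)\ge\max\Big\{5+\log_2\tau\,,\ \frac{j-\log b_\tau}\kappa\Big\}
\qquad\mbox{for all integers }\tau\ge1,\ j\ge1 .
\end{equation}
This is possible because, by Assumption S, the right-hand side is $o(\tau)$ for
fixed $j$. Take $\delta_0$ large to deal with $j=1$, and then $n_j$ large for each
$j\ge2$. Next choose integers $\ell_j\ge36n_{j+1}/\varepsilon_j^2$, each dividing the
next, and set
$$
K_j=2^{\lfloor\delta_{j-1}n_j\rfloor},\qquad
L_j=\lceil5\delta_j\ell_j/\varepsilon_j\rceil,\qquad \Gamma_j=\Gamma(L_j).
$$
Taking $\tau=1$ in (\ref{param}) gives $\delta_jn_j\ge5/2$. Taking $\tau=\ell_j$ gives
$\log_2\ell_j\le2\delta_j\ell_j$. Hence
\begin{equation}\label{sizes}
\frac1{\varepsilon_j}\le L_j\le\frac{6\delta_j\ell_j}{\varepsilon_j},\qquad
\ell_j\le e^{L_j},\qquad
\log K_j\ge\frac{\delta_{j-1}n_j}2=\frac{1000\,\delta_jn_j}{\varepsilon_j^2}.
\end{equation}

{\it Step 3: the colourings.} For an integer $k\ge0$, let $\langle k\rangle$ be its
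binary expansion in the letters $x_0,x_1$ (empty if $k=0$), followed by $x_2$. A
\emph{move} of level $j$ is a word
\begin{equation}\label{move}
\langle\tau\rangle\,\langle u\rangle\,\omega .
\end{equation}
Here $\tau\ge1$ is the \emph{waiting time}, $u\in\{0,\ldots,K_{j+1}\}$ is the
\emph{input}, and $\omega$ is any word of length $\lceil\delta_j(\tau+n_j)\rceil$. A
concatenation of moves can be parsed in only one way, from left to right. By
(\ref{param}), the length of the move (\ref{move}) is at most
\begin{equation}\label{length}
2\delta_j(\tau+n_j)+\delta_jn_{j+1}\1_{\{u\ne0\}} .
\end{equation}

Let $B$ be an interval of $\ell_j$ integers. A \emph{path} of level $j$ in $B$
consists of a first time in $B$, a first state in $\Gamma_j$, and a finite sequence
of moves. Each move advances time by $\tau$, without leaving $B$, and multiplies the
state on the right by its word. The times visited are the \emph{marks} of the path.
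The path is \emph{short} if the total length of its moves is at most $L_j$.

We claim that there is a colouring $c_j:\Gamma_j\to\{1,\ldots,K_j\}$ with the
following property.

\medskip\noindent
{\bf (C)} Any two short paths in $B$ have at most $\varepsilon_j\ell_j/n_j$ common
marks at which their states are different but have the same colour.

\medskip
Choose the colours independently and uniformly. There are at most
$\ell_j|\Gamma_j|3^{L_j+1}\le e^{16L_j}$ short paths, and two of them have at most
$2^{L_j+1}\le e^{2L_j}$ sets of common marks. Fix two short paths and $k$ common
marks at which their states differ. By (\ref{girth}), the states along one short
path are distinct. So each of the $k$ pairs of states meets at most two other pairs,
and we can select at least $k/3$ disjoint pairs. The colours therefore agree at all
$k$ marks with probability at most $K_j^{-k/3}$. If $k>\varepsilon_j\ell_j/n_j$, this
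is at most $e^{-55L_j}$ by (\ref{sizes}). So (C) fails with probability at most
$e^{34L_j-55L_j}<1$. Fix colourings which satisfy (C). By translation, they do so in
every $B$.

\medskip
{\it Step 4: the process.} Let $(\eta_t)_{t\in\Z}$ be i.i.d.\ positive integers with
$\P(\eta_t\ge j)=1/n_j$. The marks of level $j$ are the elements of
$T_j=\{t:\eta_t\ge j\}$. We define the distribution of
$$
Y_t=\big(\eta_t,v^1_t,\ldots,v^{\eta_t}_t\big),\qquad v^j_t\in\Gamma_j,
$$
first on a finite interval $B$ of any length. Only finitely many levels have marks
in $B$. For each of them, the state at the first mark in $B$ is called the
\emph{anchor}. Given $\eta$, the anchors are independent and uniform. If $t^-<t$ are
consecutive marks of level $j$ in $B$, set
\begin{equation}\label{rec}
v^j_t=v^j_{t^-}\,\langle t-t^-\rangle\,\langle u^{j+1}_t\rangle\,\omega^j_t,
\qquad\mbox{where}\quad
u^{i}_t=\begin{cases}c_{i}(v^{i}_t)&\mbox{if }t\in T_{i},\\ 0&\mbox{otherwise.}\end{cases}
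\end{equation}
The word $\omega^j_t$ has the length required in (\ref{move}). All these words consist
of fresh independent uniform letters. The recursion is solved from the highest level
downwards.

These distributions are consistent. Let $B'\subset B$ be an interval, and fix $\eta$
and all the words $\omega$. For a level with marks in $B'$, the anchor in $B'$ is the
anchor in $B$ multiplied by an element which depends only on the anchors of higher
levels. Leave the other anchors unchanged. This map is triangular and bijective, so
it preserves the uniform distribution. Thus the anchors in $B'$ are again independent
and uniform, and the states in $B'$ follow from them by (\ref{rec}).

Kolmogorov's theorem now gives a stationary process $Y$ with countably many values.
The argument also shows that the conditional distribution of $(Y_t)_{t\in B'}$ given
$\eta$ depends only on $(\eta_t)_{t\in B'}$. The words $\omega^j_t$ are not recorded
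in $Y$. But almost surely (\ref{rec}) holds for some such words, and the length of
each move is a function of $Y$. Set
$$
X_t=u^1_t/K_1=c_1(v^1_t)/K_1 .
$$

{\it Step 5: the coefficients of $Y$ satisfy $\rho_r\le b_r$.} It suffices to consider
a function $f$ of $Y$ on $B^-=[-N,0]$ and a function $g$ of $Y$ on $B^+=[r,r+N]$. Use
the construction of Step 4 on $B=[-N,r+N]$. We first work conditionally on $\eta$,
with $g$ centered.

Let $z=(z_j)$ be the anchors in $B^+$. The states in $B^+$ are functions of $z$ and of
the words $\omega^j_t$, where $t$ is a mark of level $j$ in $B^+$ other than the first
one. These words are independent of the pair formed by $z$ and the states in $B^-$.
So we may replace $g$ by $G(z)=\E(g|z)$. Write $G=\sum_jG_j$, where
$$
G_j=\E(G\,|\,z_j,z_{j+1},\ldots)-\E(G\,|\,z_{j+1},z_{j+2},\ldots).
$$
Then $\|G_j\|_2\le\|g\|_2$, and $G_j$ has zero mean in the variable $z_j$.

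Let $\mathcal G_j$ be generated by the states of level $j$ in $B^-$, together with the
anchors in $B$ and the words $\omega$ of all the other levels. All the states in $B^-$,
and all the states of levels above $j$, are $\mathcal G_j$-measurable. If $B^-$ has no
mark of level $j$, then $z_j$ is uniform given $\mathcal G_j$, and
$\E(G_j|\mathcal G_j)=0$.

Otherwise, let $v$ be the last state of level $j$ in $B^-$. It is uniform and
independent of the levels above $j$. We pass from $v$ to $z_j$ by at least one move,
and the waiting times add up to at least $r$. In these moves, the parts
$\langle\tau\rangle\langle u\rangle$ are determined by $\eta$ and the levels above $j$.
The other letters are uniform and independent of $\mathcal G_j$, and there are at least
$\delta_j(r+n_j)$ of them. Given the levels above $j$, each determined letter acts as a
unitary operator and each random letter acts as the operator in (\ref{gap}). By
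(\ref{param}),
$$
\|\E(G_j|\mathcal G_j)\|_2\le e^{-\kappa\delta_j(r+n_j)}\|G_j\|_2\le e^{-j}\,b_r\,\|g\|_2 .
$$
Summing over $j$,
$$
|\cov(f,g\,|\,\eta)|\le b_r\sqrt{\mathrm{Var}(f|\eta)\,\mathrm{Var}(g|\eta)} .
$$
By Step 4, $\E(f|\eta)$ and $\E(g|\eta)$ depend on disjoint sets of variables $\eta_t$,
so they are independent. Take expectations and use the Cauchy--Schwarz inequality to get
$\rho_r\le b_r$. The same bound holds for $X$. After a one-to-one coding of the values of
$Y$ in $[0,1]$, Remark \ref{compare} applies to both processes.

\medskip
{\it Step 6: two copies with independent anchors cannot agree.} Fix $J\ge1$. Let $Z$ be
the anchor of level $J$ in $[1,\ell_J]$, with an extra value if this interval has no such
mark. Let $Y'$ be a copy of $Y$ on the same space such that $Z'$ is independent of $Z$.
The joint distribution is otherwise arbitrary. Define
$$
N_j(B)=\#\{t\in B:\ u^j_t={u'}^j_t\neq0\},\qquad
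\sigma_j=\frac{n_j}{\ell_J}\,\E\,N_j([1,\ell_J]).
$$
We prove that
\begin{equation}\label{rigid}
\sigma_j\le2^{-j}\qquad\mbox{for }1\le j\le J .
\end{equation}

Let $B$ be an interval of length $\ell_j$. The marks and states of level $j$ of $Y$ form
a path in $B$, which we count as short if it is empty. By (\ref{length}), the expected
total length of its moves is at most $5\delta_j\ell_j$. So it is short with probability
at least $1-\varepsilon_j$, and the same holds for $Y'$. Also, $n_j\#(T_j\cap B)$ has
mean $\ell_j$ and variance at most $\ell_jn_j$. Hence, for every event $E$,
\begin{equation}\label{bad}
\E\big(n_jN_j(B)\1_E\big)\le\ell_j\P(E)+\sqrt{\ell_jn_j}.
\end{equation}

Suppose that both paths are short. Call a common mark with equal states a
\emph{meeting}. If there is no meeting, then $n_jN_j(B)\le\varepsilon_j\ell_j$ by (C).
Otherwise, let $s\le t$ be the first and the last meetings. The moves of the two paths
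between $s$ and $t$ have the same product in $\Gamma_j$. By (\ref{girth}) they form the
same word. So the two paths have the same marks and the same inputs in $(s,t]$. Together
with (C), this gives
$$
N_{j+1}(B)\ge\#\big(T_{j+1}\cap(s,t]\big),\qquad
N_j(B)\le\frac{\varepsilon_j\ell_j}{n_j}+1+\#\big(T_j\cap(s,t]\big).
$$
In both cases,
$$
n_jN_j(B)-n_{j+1}N_{j+1}(B)\le\varepsilon_j\ell_j+n_j+Q,\qquad
Q=\max_{B'}\Big|\sum_{t\in B'}\big(n_j\1_{\{\eta_t\ge j\}}-n_{j+1}\1_{\{\eta_t\ge j+1\}}\big)\Big|,
$$
where $B'$ ranges over the subintervals of $B$. The summands are i.i.d.\ and centered,
with variance $n_{j+1}-n_j$. By Doob's inequality, $\E Q\le4\sqrt{\ell_jn_{j+1}}$. Use
(\ref{bad}) on the event that one of the paths is not short. We obtain
$$
\E\big(n_jN_j(B)-n_{j+1}N_{j+1}(B)\big)\le3\varepsilon_j\ell_j+6\sqrt{\ell_jn_{j+1}}
\le4\varepsilon_j\ell_j .
$$
Intervals of length $\ell_j$ tile $[1,\ell_J]$. Therefore
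$\sigma_j\le\sigma_{j+1}+4\varepsilon_j$ for $j<J$.

At level $J$, take $B=[1,\ell_J]$. A meeting of two short paths requires $Zw=Z'w'$ for
two words of length at most $L_J$. The variables $Z$ and $Z'$ are independent, and each
takes any given value in $\Gamma_J$ with probability at most $1/|\Gamma_J|$. So this event
has probability at most $9^{L_J+1}16^{-2L_J}\le1/L_J\le\varepsilon_J$. Outside an event of
probability at most $3\varepsilon_J$, we thus have $n_JN_J(B)\le\varepsilon_J\ell_J$. By
(\ref{bad}), $\sigma_J\le5\varepsilon_J$. Finally,
$$
\sigma_j\le4\sum_{i=j}^{J-1}\varepsilon_i+5\varepsilon_J\le8\varepsilon_j=2^{-j},
$$
which is (\ref{rigid}).

\medskip
{\it Step 7: conclusion.} Let $m\ge1$, and choose $j$ with $2^{-j}<1/m$. The process
$U_t=u^j_{mt}$ is a finite-valued function of $Y_{mt}$. Assume that $U$ is a Bernoulli
shift, and fix $\varepsilon>0$ such that $(1-\varepsilon n_j)/m>2^{-j}$. By (\ref{girth})
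and (\ref{sizes}), the variable $Z$ of Step 6 satisfies
$$
\frac{H(Z)}{\ell_J}\le\frac{13L_J}{\ell_J}\le\frac{78\,\delta_J}{\varepsilon_J}
\longrightarrow0\qquad\mbox{as }J\to\infty .
$$
So, for large $J$, Lemma \ref{lembern} applies with $n=\lfloor\ell_J/m\rfloor$ and gives a
copy $U'$ independent of $Z$. Using fresh randomness, draw $Y'$ from the conditional
distribution of $Y$ given $U$, evaluated at $U'$. Then $Y'$ is a copy of $Y$ independent
of $Z$, and Step 6 applies. But every $t\le n$ with $U_t=U'_t\neq0$ contributes to
$N_j([1,\ell_J])$. Hence
$$
\sigma_j\ge\frac{n_j}{\ell_J}\Big(\frac n{n_j}-\varepsilon n\Big)
\longrightarrow\frac{1-\varepsilon n_j}m>2^{-j},
$$
which contradicts (\ref{rigid}).

Thus $U$ is not a Bernoulli shift, and neither is $(Y_{mt})_{t\in\Z}$. This proves
Proposition \ref{propsub}. For $m=1$ we may take $j=1$, and then $U=K_1X$. This proves
Theorem \ref{theoneg}.
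\end{proof}

\begin{proof}[Proof of Corollary \ref{corkernel}]
Add to the integer-valued process $K_1X$ an independent i.i.d.\ noise, uniform on
$[0,1)$, and subtract the mean. Given $X$, the finite-dimensional densities are bounded
by $1$, so they are also bounded by $1$ unconditionally. Given $X$, the past and the
future of the new process are independent, and their distributions depend only on the
past and on the future of $X$ respectively. So $\rho_r\le b_r$ still holds, and
$\theta_r\le K_1b_r$ as in Remark \ref{compare}. Finally $X_t$ is a function of the new
variable at time $t$. Hence the new process is not a Bernoulli shift.
\end{proof}

\end{document}
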